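# Closing the Gap of Whittle's Relaxation for Two-State Restless Bandits Using AoI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Feedback multi-armed bandit (MAB) problem, each arm is a two-state Markov chain whose state is seen only when the arm is played, and one arm can be played per round. The standard benchmark is Whittle's relaxation, which enforces this limit only on average. Guha, Munagala and Shi showed that the worst-case ratio between the relaxation and the optimal policy lies between $e/(e-1)\approx1.582$ and $2$. This paper proves that the ratio is exactly $e/(e-1)$. We view a relaxed solution as a decentralized selection scheme driven by the Age of Information (AoI), and convert it into a feasible policy with two thresholds and one bit of memory per arm. The policy earns at least a $1-1/e$ fraction of the relaxed reward, for any number of arms, any rewards and any mixing times. By randomizing the priority order, the same fraction can be guaranteed to every arm simultaneously.

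## I. Introduction

Restless bandits, introduced by Whittle [1], model decisions among options that keep changing while they are not in use. Feedback MAB [2] is the basic partially observed case. Each arm alternates between a good and a bad state, and a play both reveals the state and earns a reward if it is good. Since old observations lose their value, exploration never ends. The model describes opportunistic channel access, and it is a planning problem that underlies online learning in restless environments [3], [4].

The belief space is exponentially large, so policies are usually designed and evaluated through Whittle's relaxation. The *gap* is the largest possible ratio between the relaxed value and the true optimum. Guha, Munagala and Shi [2] proved that it is at most $2$ and gave instances on which it approaches $e/(e-1)$. To our knowledge, neither bound has been improved.

Our setting is related to the approach of Javani and Wang [5] to client selection in federated learning. There, each client acts on its own age, only the average participation is constrained, and policies are compared through the distribution of the interval $X$ between selections. A solution of Whittle's relaxation is a scheme of the same kind. We use intervals and ages in two ways:

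- **Bounding the relaxed solution.** The interval distribution of an arm limits how fresh its information can be at a given selection rate. One number per arm captures this limit.
- **Analyzing the feasible policy.** The steady-state equations of an age chain bound the staleness of each arm, even though the selection times of different arms are dependent.

We obtain three results. The first is a two-threshold policy that gives every prefix of a priority order at least $1-1/e$ of its relaxed throughput. The second is the exact value of the gap. The third is a balanced version, in which each arm keeps this fraction of its own throughput.

## II. Related Work

Restless bandits are PSPACE-hard in general [6]. For Feedback MAB, Liu and Zhao [7] establish indexability, and the authors in [8] prove that the myopic policy is optimal for identical, positively correlated arms. Under suitable conditions, the relaxation is asymptotically exact when the numbers of arms and plays grow together [9], [10]. These results do not determine the gap for heterogeneous arms and a single play.

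Guha and Munagala [11] gave the first constant-factor approximation. It was improved to $2+\epsilon$ in [2] by balancing two terms of the Lagrangian dual, and this is the guarantee reported in the review [12]. From [2] we take the linear program, the lower-bound example, and the device of counting rewards by the last observed state.

The constant $1-1/e$ is familiar from contention resolution among independent requests [13], [14]. The authors in [15] obtain it for recharging bandits, where payoffs are known functions of age and the arms can follow independent schedules. That argument does not transfer to Feedback MAB. An arm that loses a conflict also loses an observation, which changes its later requests. Lemma 3 below replaces the missing independence. Our use of thresholds with prescribed probabilities follows the magician's problem of Alaei [16].

Age of Information was introduced for status updates in [17]. The work [5] compares geometric selection intervals with intervals of minimum variance, using a Markov chain on ages. It does not consider bandits. Its way of describing policies resembles ours, and none of its theorems is needed in our proofs.

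## III. System Model

### A. Problem Setting

**Feedback MAB.** There are $n$ independent arms. The state $Y_i(t)\in\{0,1\}$ of arm $i$ moves from $0$ (bad) to $1$ (good) with probability $\alpha_i>0$, and from $1$ to $0$ with probability $\beta_i>0$, whether or not the arm is played. As in [2], we assume $\alpha_i+\beta_i<1$. Write

$$\lambda_i=\alpha_i+\beta_i,\qquad \rho_i=1-\lambda_i,\qquad \pi_i=\alpha_i/\lambda_i .$$

At most one arm is played per round. Playing arm $i$ in round $t$ reveals $Y_i(t)$ and earns $r_iY_i(t)$, where $r_i\ge0$. Let $\mathrm{OPT}$ be the optimal long-run average expected reward.

**Whittle's relaxation.** Let $x^y_{i,t}\ge0$ be the rate at which arm $i$ is played when it was last seen in state $y$ exactly $t\ge1$ rounds earlier. Put

$$q_i=\sum_t x^1_{i,t},\qquad p_i=\sum_t x^0_{i,t}.$$

These are also the rates of plays that find the arm good and bad, respectively. The value $\mathrm{LP}$ is the supremum of $\sum_i r_iq_i$ subject to

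$$\sum_i(q_i+p_i)\le1, \tag{1}$$

$$\sum_t t\,(x^0_{i,t}+x^1_{i,t})\le1\quad\text{for all } i, \tag{2}$$

$$\sum_t x^0_{i,t}\,\pi_i(1-\rho_i^t)=\sum_t x^1_{i,t}\,(1-\pi_i)(1-\rho_i^t)\quad\text{for all } i. \tag{3}$$

It is known that $\mathrm{OPT}\le\mathrm{LP}$ [2, Lemma 2.3].

Fix any feasible solution and discard the arms with $q_i=0$. We may assume that some arm remains. By (3), every remaining arm has $p_i>0$. Define

$$Q=\sum_i q_i,\qquad P=1-Q .$$

Then $0<P<1$ and $\sum_ip_i\le P$.

**Relation to Age of Information.** The age $A_i$ is zero at the end of a round in which arm $i$ is played, and otherwise increases by one. An arm that was last seen bad is currently good with probability $\pi_i(1-\rho_i^{A_i})$. In the relaxed solution, the interval $X_i$ between a bad observation and the next play has distribution $\Pr(X_i=t)=x^0_{i,t}/p_i$. We summarize it by

$$w_i=\mathbb E\big[1-\rho_i^{X_i}\big]\in(0,1].$$

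### B. Arm Selection Policy

Number the arms in any order, with arm $1$ having the highest priority. An arm is *marked* if its last observation was good. The *leader* is the marked arm with the smallest index.

At the start of a round, let $J$ be the index of the leader, with $J=n+1$ if no arm is marked. Take a fresh uniform variable $U\in(0,1)$ and set $L=J-U$. Two thresholds $\tau,\sigma\in[0,n+1]$ determine the mode of the round.

1. **Search**, if $L>\sigma$. Each arm $i$ is *drawn* and played with probability $p_i/P$.
2. **Watch**, if $\tau<L\le\sigma$. Each arm $i$ is drawn and played with probability $p_i$. With a further probability $Q$, the leader is played.
3. **Hold**, otherwise. The leader is played.

The alternatives within a mode are mutually exclusive. The policy idles with any remaining probability, and also when it calls for a leader and none exists.

### C. Steady State of the Policy

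The thresholds can be chosen to give the three modes prescribed frequencies.

**Theorem 1.** *For every $(\tau,\sigma)$, the Markov chain of arm states and marks has a unique stationary distribution and converges to it from every initial state. If $a>0$, $h\ge0$ and $a+h<1$, then there are thresholds for which, in steady state,*

$$\Pr(L>\sigma)=a,\qquad \Pr(L>\tau)=a+h. \tag{4}$$

Under (4), search rounds have frequency $a$ and watch rounds have frequency $h$. The next section chooses these two numbers. All proofs are in the Appendix.

## IV. Performance Analysis

### Definitions

Table I collects the main notation.

*Table I: Notations.*

| Symbol | Description |
|---|---|
| $\gamma$ | The constant $1-1/e$ |
| $q_i,\ p_i$ | Relaxed rates of good and bad plays of arm $i$ |
| $Q,\ P$ | $\sum_iq_i$ and $1-Q$ |
| $X_i,\ w_i$ | Relaxed selection interval and its summary |
| $A_i$ | Age of arm $i$ under the policy |
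| $a,\ h$ | Frequencies of search and watch rounds |
| $s_i$ | Throughput of arm $i$: the long-run rate of plays that find it good |

**Definition 1** (Mode frequencies). Set

$$a=\begin{cases}e^{-Q},&0<P\le0.23,\\ 0.3+0.71P,&0.23<P<0.42,\\ 1-\gamma Q,&0.42\le P<1,\end{cases}\qquad c=1-\gamma Q-a,\qquad h=\frac cP .$$

**Theorem 2.** *The frequencies in Definition 1 satisfy the conditions of Theorem 1. For every feasible relaxed solution and every priority order, the resulting policy satisfies*

$$\sum_{i\le k}s_i\ \ge\ \Big(1-\frac1e\Big)\sum_{i\le k}q_i,\qquad k=1,\dots,n. \tag{5}$$

**Remark 1.** Watch rounds let a high-priority arm be discovered while a low-priority arm is being exploited. They take at most a fraction $c$ of all rounds away from the leader. Definition 1 leaves exactly $1-a-c=\gamma Q$ for exploitation.

**Remark 2.** The proof rests on a dichotomy for the age of each arm. If the arm is often stale when it is drawn, then its draws discover many good periods, and we count those periods directly. If it is usually fresh, then the absence of a mark is strong evidence that the arm is bad. Such evidence cannot often hold for many arms at once, because the true states are independent under every policy.

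Ordering the arms by reward gives the main result.

**Theorem 3.** *Every Feedback MAB instance satisfies*

$$\Big(1-\frac1e\Big)\mathrm{LP}\le\mathrm{OPT}\le\mathrm{LP}.$$

*The supremum of $\mathrm{LP}/\mathrm{OPT}$ over instances with nonzero rewards is exactly $e/(e-1)$.*

The loss can also be shared evenly among the arms.

**Theorem 4.** *For every feasible relaxed solution, there is a distribution over priority orders with the following property. If one order is drawn and its policy is run, then $\mathbb E[s_i]\ge(1-1/e)\,q_i$ for every arm $i$.*

**Remark 3.** Once the thresholds are known, a round takes $O(n)$ operations. The thresholds come from a fixed-point theorem, and we do not bound the time needed to compute them. Theorems 3 and 4 require only their existence.

## V. Numerical Results

Table II evaluates Definition 1. The entries are rounded values of the formulas, and no simulation is used in this paper. The instances that make Theorem 3 tight have $P\to0$, where $a\to1/e$ and $h\to1-2/e$.

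*Table II: Frequencies of the three modes.*

| $P$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 | 0.50 |
|---|---|---|---|---|---|---|
| Search | 0.387 | 0.407 | 0.449 | 0.513 | 0.584 | 0.684 |
| Watch | 0.255 | 0.245 | 0.225 | 0.148 | 0.092 | 0 |
| Hold | 0.358 | 0.348 | 0.326 | 0.339 | 0.324 | 0.316 |

## VI. Conclusions

We showed that the gap of Whittle's relaxation for Feedback MAB is $e/(e-1)$, closing the interval left in [2]. This is the factor already caused by collisions among fully observed arms, so hidden states do not enlarge the worst-case gap. The proof compares the selection intervals of the relaxed solution with the ages under a two-threshold policy. It covers positively correlated two-state arms and one play per round. We leave open the exact gap with several plays or more states.

## Appendix

Write

$$G_i=\frac{\pi_i}{1-\pi_i},\qquad \ell_i=\ln(1+G_i),\qquad a'=a-c\ln\Big(1+\frac ac\Big),$$

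with $a'=a$ when $c=0$. Note that $0\le a'\le a$. We drop the index $i$ when only one arm is involved.

**Lemma 1.** *Every arm of the relaxed solution satisfies*

$$\beta q\le\pi pw,\qquad \rho\,pw\le\lambda\Big(1-\frac w2\Big),\qquad \rho\,q\le\ell\Big(1-\frac w2\Big). \tag{6}$$

*Proof (**Lemma 1**).* The left side of (3) is $\pi pw$. Its right side is at least $\beta q$, since $(1-\pi)(1-\rho^t)\ge\beta$. This is the first inequality.

Convexity of $d\mapsto\rho^d$ gives

$$\frac{1-\rho^t}{\lambda}=\sum_{d=0}^{t-1}\rho^d\le t\,\frac{1+\rho^{t-1}}2 .$$

Let $\varphi=(1+\mathbb E[\rho^{X-1}])/2\ge1/2$. Averaging over $t=X$, we get

$$\frac w\lambda\le\varphi\,\mathbb E[X]+\frac12\operatorname{Cov}\big(X,\rho^{X-1}\big).$$

The covariance is nonpositive because $\rho^{X-1}$ decreases in $X$. It vanishes for intervals of zero variance. By (2), $p\,\mathbb E[X]\le1-q$. Hence

$$pw\le\lambda\varphi(1-q). \tag{7}$$

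Moreover, $\rho\varphi=(\rho+1-w)/2\le1-w/2$. Together with (7), this gives the second inequality.

The first inequality and (7) give $q\le G\varphi(1-q)$. Therefore,

$$q\le\frac{G\varphi}{1+G\varphi}\le\varphi\,\frac{G}{1+G/2}\le\varphi\ln(1+G).$$

Multiplying by $\rho$ gives the third inequality. ∎

**Conventions for Lemmas 2–4.** Assume (4), and fix an integer $k$ with $1\le k\le\min\{n,\sigma\}$.

By Theorem 1, long-run rates do not depend on the initial state. We may therefore suppose that all arms are bad at time $0$ and have just been observed. Given the history of the policy, the arm states are then independent, and an unmarked arm is good with probability $\pi_i(1-\rho_i^{A_i})$.

Probabilities refer to the limit as time tends to infinity. The ages, and the counter used in Lemma 2, have a joint limiting law with the finite chain. Indeed, they are determined by its recent past, including modes and actions, and every arm is drawn with positive frequency.

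Ages and marks are read just before a round. Let $\mathcal S$ and $\mathcal W$ be the events that this round is a search round and a watch round, respectively. Let $\mathcal N=\{L>k\}$, which is the event that none of the arms $1,\dots,k$ is marked. Since $k\le\sigma$, we have $\mathcal S\subseteq\mathcal N$. Put

$$m=\sum_{i\le k}q_i,\qquad \delta=\Pr(\mathcal N)-a,\qquad \delta'=\Pr(\mathcal W\cap\mathcal N)=\min\{\delta,h\}.$$

Writing $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$, define for $i\le k$

$$R_i=\frac1P\,\mathbb E\big[1-\rho_i^{A_i+1};\mathcal S\big],\qquad B_i=\mathbb E\big[1-\rho_i^{A_i+1};\mathcal W\cap\mathcal N\big]\in[0,\delta'].$$

**Lemma 2.** *For every $i\le k$,*

$$R_i\ge\frac{a'\,w_i}{\max\{1,\ P+1/2\}}.$$

*Proof (**Lemma 2**).* Let $K$ be the number of search rounds since arm $i$ was last drawn, or since time $0$ if it has not been drawn.

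We first show that $A_i\ge K$. This is clear unless the last play of the arm was made as the leader. An unmarked arm can become marked only through a draw. In the remaining case, the arm was therefore marked from its last draw until its last play. During those rounds $L<i\le\sigma$, so none of them was a search round. All $K$ search rounds thus came after the last play.

Put $y=p/P$. In a search round, $K$ resets to zero with probability $y$ and otherwise increases by one. In a watch round, it resets with probability $p$ and otherwise stays fixed. In a hold round, it stays fixed.

Let $g(K)=e^{yK}-1$. Since $(1-y)e^y\le1$, we have $(1-y)g(K+1)\le g(K)+y$. So $g(K)$ grows by at most $y$ in expectation in a search round, and falls by $p\,g(K)$ in expectation in a watch round. We sum these changes over time, divide by the horizon, and use $g\ge0$ and Fatou's lemma to obtain

$$p\,\mathbb E[g(K);\mathcal W]\le ya .$$

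If $h>0$, this reads $\mathbb E[e^{yK}\mid\mathcal W]\le1+a/c$. Jensen's inequality and $ph/y=c$ give

$$p\,\mathbb E[K;\mathcal W]\le c\ln(1+a/c)=a-a'. \tag{8}$$

If $h=0$, both ends of (8) are zero.

Now let $V=\mathbb E[1-\rho^K;\mathcal S]$ and $Z=\mathbb E[1-\rho^{K+1};\mathcal S]=\lambda a+\rho V$. The expected change of $1-\rho^K$ is zero in steady state. Using $1-\rho^K\le\lambda K$ and (8),

$$(1-y)Z-V=p\,\mathbb E[1-\rho^K;\mathcal W]\le\lambda(a-a').$$

Multiply by $\rho\le1$ and substitute $\rho V=Z-\lambda a$. This yields $(\lambda+\rho y)Z\ge\lambda a'$. By $A_i\ge K$ and the second inequality in (6),

$$R_i\ge\frac ZP\ge\frac{\lambda a'}{\lambda P+\rho p}\ge\frac{a'w}{1+(P-1/2)w}.$$

The claim follows from $0<w\le1$. ∎

**Lemma 3.** *Partition $\{1,\dots,k\}$ into sets $I_1$ and $I_2$, and let $H=\sum_{i\in I_1}\ell_i\rho_i^{A_i}$. Then*

$$\mathbb E\big[e^H;\mathcal N\big]+\sum_{j\in I_2}\frac{\pi_jp_j}{\beta_j}(R_j+B_j)\le1. \tag{9}$$

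*Proof (**Lemma 3**).* Consider the end of round $t$. Let $\mathcal Z$ be the event that all arms in $I_1$ are bad at that time. Plays do not affect the states, so $\Pr(\mathcal Z)=\prod_{i\in I_1}(1-\pi_i)$. Call this number $z$. We bound the probabilities of several disjoint subsets of $\mathcal Z$.

On $\mathcal N$, arm $i\in I_1$ is bad with conditional probability $(1-\pi_i)(1+G_i\rho_i^{A_i})$. Since $1+Gf\ge(1+G)^f$ for $f\in[0,1]$,

$$\Pr(\mathcal Z\cap\mathcal N)\ge z\,\mathbb E[e^H;\mathcal N]. \tag{10}$$

Call a round a *discovery* of $j\in I_2$ if it starts with no mark among the arms $1,\dots,k$, and arm $j$ is drawn and found good. Adding the contributions of search and watch rounds, discoveries of $j$ have frequency

$$\nu_j=\pi_jp_j(R_j+B_j).$$

For $u\ge0$, let $\mathcal E_{j,u}$ be the event that round $t-u$ is a discovery of $j$ and that arm $j$ stays good through round $t$. On this event, arm $j$ is marked at the end of each of the rounds $t-u,\dots,t$. No later discovery can occur up to round $t$. The events $\mathcal E_{j,u}$ are therefore disjoint from one another and from $\mathcal N$.

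Condition on the history through a discovery of $j$ in round $t-u$. The future paths of the arms are independent, and arm $j$ stays good with probability $(1-\beta_j)^u$. Each arm $i\in I_1$ was last seen bad, so it is bad at time $t$ with probability at least $1-\pi_i$. Hence

$$\Pr(\mathcal Z\cap\mathcal E_{j,u})\ge z\,\nu_j(1-\beta_j)^u. \tag{11}$$

Summing (11) over $j$ and $u$, adding (10), and dividing by $z$ gives (9). ∎

**Lemma 4.** *Let $M,\eta>0$ satisfy one of the following conditions:*

*(i) $\eta\le a'/\max\{1,P+1/2\}$;*

*(ii) $P\le1/2$, $\ MP\le1/2$, $\ \eta>a'$, and*

$$\eta-aM\le\delta'\min\Big\{1,\ MP+\Big(\frac12-MP\Big)\frac{\eta}{\eta-a'}\Big\}. \tag{12}$$

*Then*

$$\eta\,m\le1-\delta-aM(1-\ln M). \tag{13}$$

*Proof (**Lemma 4**).* Let $I_2$ consist of the arms $i\le k$ with $R_i+B_i\ge\eta w_i$, and let $I_1$ consist of the others. By the first inequality in (6), each $j\in I_2$ contributes at least $\eta q_j$ to the sum in (9).

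Use $e^H\ge M(1-\ln M+H)$ on $\mathcal S$, and $e^H\ge1+H$ on $\mathcal N\setminus\mathcal S$. Since $H\ge0$, inequality (9) gives

$$1-\delta-aM(1-\ln M)\ge\sum_{i\in I_1}\ell_iF_i+\eta\sum_{j\in I_2}q_j,$$

where $F_i=M\,\mathbb E[\rho_i^{A_i};\mathcal S]+\mathbb E[\rho_i^{A_i};\mathcal W\cap\mathcal N]$. Under (i), the set $I_1$ is empty by Lemma 2, and (13) follows.

Under (ii), it remains to show that $\ell F\ge\eta q$ for each arm in $I_1$. By the third inequality in (6), it suffices to show that

$$\Phi:=\rho F-\eta(1-w/2)\ge0 .$$

By definition, $\rho F=M(a-PR)+\delta'-B$. Since $R<\eta w-B$,

$$\Phi\ge aM-\eta+\delta'-(1-MP)B+\Big(\frac12-MP\Big)\eta w .$$

Lemma 2 gives $R\ge a'w$, so $B<(\eta-a')w$. Therefore,

$$\Phi\ge aM-\eta+\delta'-(1-MP)B+\Big(\frac12-MP\Big)\frac{\eta B}{\eta-a'} .$$

The right side is affine in $B\in[0,\delta']$. Condition (12) says that it is nonnegative at both endpoints. ∎

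*Proof (**Theorem 1**).* In every mode, an existing leader is played with positive probability. In every round, all arms are bad with positive probability. The state with all arms bad and no marks is thus reachable from every state, and it has a self-loop. The finite chain consequently has a single recurrent class, which is aperiodic. This proves the first statement.

The transition probabilities are continuous in $(\tau,\sigma)$. Since the stationary distribution is unique, it is continuous as well.

We use the Poincaré–Miranda theorem [18]. It states that two continuous functions on a square have a common zero if each is positive on one side and negative on the opposite side, with a different pair of sides for each function. Here $\Pr(L>\sigma)-a$ is positive at $\sigma=0$ and negative at $\sigma=n+1$. Likewise, $\Pr(L>\tau)-a-h$ is positive at $\tau=0$ and negative at $\tau=n+1$. A common zero gives (4). ∎

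*Proof (**Theorem 2**).* The conditions $h\ge0$ and $a+h<1$ are checked in the three cases below.

Fix $k$, and let $T=\sum_{i\le k}s_i$ and $m=\sum_{i\le k}q_i$. Each play of a marked arm follows a distinct good observation of that arm. Thus $T$ is at least the rate of plays of marked arms among $1,\dots,k$. When $L\le\min\{k,\sigma\}$, the leader is such an arm. It is played with probability $1$ in a hold round, and with probability at least $Q$ in a watch round.

If $k>\sigma$, this gives $T\ge1-a-Ph=\gamma Q\ge\gamma m$. Assume from now on that $k\le\sigma$. Then $T\ge1-a-\delta-P(h-\delta')$, that is,

$$T\ge1-a-\delta\quad\text{if }\delta\ge h,\qquad T\ge Q(\gamma-\delta)\quad\text{if }\delta<h. \tag{14}$$

**Case 1: $P\ge0.42$.** Here $h=0$ and $a'=a=1-\gamma+\gamma P<1$. We have $a\ge1-0.58\gamma>\gamma$. We also have $a\ge\gamma(P+1/2)$, because $\gamma<2/3$. Lemma 4(i) applies with $M=1$ and $\eta=\gamma$, and gives $\gamma m\le1-a-\delta\le T$.

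**Preparation for $P<0.42$.** In this range $a'\le a<0.6<\gamma$. Put $P_*=2-1/\gamma<0.4181$, so that

$$\gamma-a=\gamma(P_*-P)+Ph .$$

When $\delta\ge h$, we apply Lemma 4(ii) with $M=1$ and $\eta=\gamma$. By the last identity, (12) is equivalent to the two inequalities

$$\gamma(P_*-P)\le hQ, \tag{15}$$

$$(P_*-P)(\gamma-a')\le h\Big(\frac12-P\Big). \tag{16}$$

If they hold, then (13) and (14) give $\gamma m\le T$. To bound $a'$, we use $\ln x\le\ln15-1+x/15$ at $x=1+a/c$, which gives

$$a'\ge\frac{14}{15}\,a-1.775\,c. \tag{17}$$

In each remaining case, we verify (15) and (16), and then treat $\delta<h$.

**Case 2: $0<P\le0.23$.** Here $a=e^P/e$ and $h=\gamma-(e^P-1)/(eP)$. The function $(e^P-1)/P$ is convex, and on this range it lies between $1+P/2$ and $1+0.541P$. Hence

$$0.264-0.2P\le h\le0.2643-0.1839P .$$

In particular, $h>0$ and $a+h<1$. Using $c=Ph$ and $e^P\ge1+P+P^2/2$ in (17),

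$$a'\ge0.3433-0.1259P+0.498P^2>\frac13 .$$

Inequality (15) is equivalent to $a+h\ge\gamma$, which follows from $e^P\ge(e^P-1)/P$. Since $\gamma-a'<0.3$, inequality (16) follows from

$$(0.264-0.2P)(0.5-P)-0.3(0.4181-P)=0.00657-0.064P+0.2P^2>0 .$$

Both strict quadratic inequalities hold because the corresponding discriminants are negative.

Now let $\delta<h$. Set

$$b=1-\delta>0.72,\qquad \theta=\frac35-P,\qquad M=\frac ba,\qquad \eta=b+\theta\delta .$$

Then $a'<\eta\le1$ and $MP\le Pe^{1-P}\le0.23\,e^{0.77}<1/2$. Also $\eta/(\eta-a')\ge3/2$ and $MP\le eP$, so

$$MP+\Big(\frac12-MP\Big)\frac{\eta}{\eta-a'}\ge\frac34-\frac{eP}2\ge\theta .$$

Since $\eta-aM=\theta\delta$, $\theta<1$ and $\delta'=\delta$, condition (12) holds. By (13), $\ln b\le-\delta-\delta^2/2$ and $1/Q\ge1+P$,

$$\eta m\le b(Q+\ln b)\le Qb\Big(1-(1+P)\delta-\frac{\delta^2}2\Big).$$

Direct expansion gives

$$\eta\Big(1-\frac85\delta\Big)-b\Big(1-(1+P)\delta-\frac{\delta^2}2\Big)=\delta^2\Big(\frac b2-\frac35\theta\Big)\ge0 .$$

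Because $1/\gamma<8/5$, we conclude that $m\le Q(1-\delta/\gamma)$. By (14), $\gamma m\le T$.

**Case 3: $0.23<P<0.42$.** Here $c=1/e-0.3-(0.71-\gamma)P$, so

$$0.0678-0.078P\le c\le0.06788-0.0778P<0.05 .$$

Thus $0<h<0.22$ and $a+h<1$. From (17), $\gamma-a'\le0.473-0.8P$.

After multiplication by $P$, inequality (15) follows from

$$cQ-\gamma P(P_*-P)\ge0.0678-0.4101P+0.71P^2>0,$$

where the discriminant is again negative. Similarly, (16) follows from

$$\begin{aligned}&(0.0678-0.078P)(0.5-P)-P(0.42-P)(0.473-0.8P)\\&\qquad=(P-0.27)^2(0.455-0.8P)+(0.0007305-0.00144P),\end{aligned}$$

since both terms on the right are nonnegative for $P\le0.42$.

Now let $\delta<h$, and set $M=1/(2P)$ and $\eta=aM+\delta/2$. Then $\eta>a\ge a'$, and (12) holds with equality. Consider

$$f(P)=(0.3+0.71P)\big(2-P+\ln(2P)\big)-2P .$$

It is concave, because $f''(P)=(0.71P-1.42P^2-0.3)/P^2<0$. Its endpoint values satisfy $f(0.23)>0.0002$ and $f(0.42)>0.0008$. Thus $f\ge0$ on the interval, which means that $aM(Q+1-\ln M)\ge1$. Inequality (13) now gives

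$$\eta m\le aMQ-\delta .$$

Finally, $\gamma/Q>0.82$, $(\gamma-\delta)/2>0.2$ and $aM=0.15/P+0.355<1.01$. Therefore,

$$\eta Q(\gamma-\delta)-\gamma(aMQ-\delta)=\delta Q\Big(\frac\gamma Q+\frac{\gamma-\delta}2-aM\Big)\ge0 .$$

Hence $\gamma m\le Q(\gamma-\delta)\le T$, and (5) holds in all cases. ∎

*Proof (**Theorem 3**).* Take any feasible relaxed solution. Order the arms so that $r_1\ge\dots\ge r_n$, and set $r_{n+1}=0$. By Theorem 2,

$$\mathrm{OPT}\ge\sum_ir_is_i=\sum_k(r_k-r_{k+1})\sum_{i\le k}s_i\ge\gamma\sum_ir_iq_i .$$

Taking the supremum gives $\mathrm{OPT}\ge\gamma\,\mathrm{LP}$.

The matching lower bound on the gap is due to [2], and we include it for completeness. Take $n\ge2$ identical arms with $r=1$ and $\pi=1/n$. A round earns a reward only if some arm is good, so $\mathrm{OPT}\le1-(1-1/n)^n$.

Let $t=\lceil\lambda^{-1/2}\rceil$ and $v=\pi(1-\rho^t)$. For each arm, set

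$$x^0_{i,t}=p=\frac{\beta}{v+t\beta},\qquad x^1_{i,1}=q=\frac{v}{v+t\beta},$$

with all other variables zero. Constraints (2) and (3) hold. As $\lambda\to0$, we have $v/(t\beta)\to G$, so $q\to1/n$ and $p\to0$. Dividing all variables by $\max\{1,n(p+q)\}$ enforces (1), and the objective still tends to $1$. Letting $n\to\infty$ shows that the gap is at least $e/(e-1)$. ∎

*Proof (**Theorem 4**).* We use the duality argument that is standard in contention resolution [14]. For each priority order $\omega$, let $s^\omega$ be the throughput vector of a policy from Theorem 2. For every probability vector $r$, the order that sorts $r$ decreasingly satisfies $r\cdot(s^\omega-\gamma q)\ge0$, as in the previous proof. By the minimax theorem for finite games, some distribution over $\omega$ satisfies $\mathbb E[s_i^\omega]\ge\gamma q_i$ for all $i$. ∎

## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

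[2] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010. Numbering follows arXiv:0711.3861.

[3] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," in *Proc. ALT*, 2012.

[4] S. Wang, L. Huang, and J. C. S. Lui, "Restless-UCB, an efficient and low-complexity algorithm for online restless bandits," in *Proc. NeurIPS*, 2020.

[5] A. Javani and Z. Wang, "Balancing client participation in federated learning using AoI," arXiv:2505.05099, 2025.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[7] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[8] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

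[9] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, 1990.

[10] N. Gast, B. Gaujal, and C. Yan, "LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality," arXiv:2106.10067.

[11] S. Guha and K. Munagala, "Approximation algorithms for partial-information based stochastic control with Markovian rewards," in *Proc. FOCS*, 2007.

[12] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045.

[13] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1−1/e," in *Proc. FOCS*, 2006.

[14] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, no. 6, 2014.

[15] O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret," arXiv:2205.14790, 2022.

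[16] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[17] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[18] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, 1997.
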